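# HOW MANY OBSERVATIONS MUST A MOMENT ESTIMATE OF THE DISCRIMINANT DIRECTION COMBINE?

Claude

*Autonomous unpublished manuscript*

**Summary**

A statistic has order $m$ if it is a sum of arbitrary square integrable functions of at most $m$ observations each. We study the best mean-square accuracy with which such statistics estimate the oriented discriminant direction of a $p$-variate normal mixture from $n$ unlabelled observations. The components have unit covariance matrix and collinear means. The distribution of the means along their line is fixed, centred and skewed, with variance $\mu_2$.

For fixed $m$ the critical sample size is of order $p^{1+1/m}$, and we find the limiting minimax risk exactly. If $\Lambda=n\mu_2^2/p$ has a finite limit greater than one, the critical order is $(\log p-\log\log p)/\log\Lambda+O(1)$. There the accuracy rises along an explicit curve from zero to that of the first principal component. It stays at this level until the order $\log p/\log\Lambda+O(1)$, and then exceeds it.

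Keywords: discriminant subspace, normal mixture, third moments, U-statistics, minimax lower bound, low-degree polynomials.

## 1. Introduction

Yenyukov (1988) proposed to estimate vectors of the discriminant subspace of a centred mixture, without labels, by means of statistics such as

$$\hat U(\mathbf H)=\frac1n\sum_{i=1}^n (X_i'\mathbf HX_i)X_i ,\qquad(1)$$

where $\mathbf H$ is positive definite. He noted that higher moments or the characteristic function can be used in the same way. For normal components with unit covariance matrix and collinear means, his Lemma 3 states that the cosine between (1) and the true direction has a nonzero limit when the mixture is skewed and $p/n\to\eta>0$.

This cannot hold for a fixed $\mathbf H$ chosen without knowledge of the direction (Section 7). We ask how far the construction can be improved. One may replace the cubic in (1) by any function. One may also multiply sample averages together, so that each term involves several observations. We show that the first change does not help, and find how many observations the terms must involve.

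For fixed $p$, the vector $\hat U(\mathbf I)$ of standardized data is the skewness vector of Móri, Rohatgi, Székely (1993). Estimates of the discriminant direction based on skewness are studied by Loperfido (2013) and Radojičić, Nordhausen, Virta (2025).

For growing $p$, the closest work concerns polynomials of low degree. Schramm, Wein (2022) bound their correlation with a signal by a sum of squared cumulants. Sohn, Wein (2025) obtain sharp thresholds in the signal strength for several planted models. Even, Giraud, Verzelen (2024) and Carpentier, Verzelen (2026) treat clustering. Montanari, Wein (2022) find the limiting risk for large constant degree in a rank-one model whose prior has nonzero mean. Arbitrary functions of few observations have been studied for testing by Hopkins (2018), Brennan et al. (2021) and Kunisky (2025). To our knowledge, the critical order to within an additive constant and the exact risk at that order are new, even for polynomials.

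Our proof starts from the cumulant method of Schramm and Wein. Like Sohn and Wein, we also use orthogonal functions that depend on both signal and noise. The optimal statistic is a variant of the sums over self-avoiding walks of Hopkins, Steurer (2017).

Section 2 states the result. Sections 3–5 prove the bound for all statistics of order $m$. Section 6 constructs a statistic that attains it. Section 7 returns to the ordinary cosine and to (1).

## 2. Probability model and the main result.

Let

$$X_i=b_iL+G_i,\qquad i=1,\dots,n,\qquad(2)$$

where $L$ is an unknown unit vector in $R^p$, $G_i\sim N(0,\mathbf I_p)$, and all $b_i,G_i$ are independent. The $b_i$ have a fixed common distribution with

$$|b|\le B,\qquad Eb=0,\qquad Eb^2=\mu_2,\qquad Eb^3=\mu_3\ne0 .$$

If $b$ takes $k$ values, (2) is a $k$-component normal mixture whose discriminant subspace is spanned by $L$. Changing the signs of $b$ and $L$ if necessary, we assume $\mu_3>0$.

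Below, $E_L$ is the expectation for a given $L$, and $E$ also averages over $L$ uniform on the sphere. A *statistic of order $m$*, $1\le m\le n$, is a $p$-vector

$$T=\sum_{|S|\le m}g_S(X_i:i\in S),\qquad E|g_S|^2<\infty .$$

The kernels $g_S$ may depend on $n$, $p$ and the distribution of $b$. Subject to integrability, this class contains every polynomial of degree $m$ in sample averages of arbitrary functions. The statistic (1) has order one.

Define the best *mean-square cosine*

$$\gamma_m=\sup_T\frac{E\,T'L}{(E|T|^2)^{1/2}} .$$

It determines the minimax risk in this class:

$$\inf_T\sup_L E_L|T-L|^2=1-\gamma_m^2 .$$

Indeed, optimizing a scalar multiple of $T$ gives $\inf_T E|T-L|^2=1-\gamma_m^2$. The average of $\mathbf O'T(\mathbf OX_1,\dots,\mathbf OX_n)$ over orthogonal matrices $\mathbf O$ again has order $m$. By convexity, its risk at each $L$ is at most $E|T-L|^2$.

Put

$$\Lambda=\frac{n\mu_2^2}{p},\qquad \sigma_j=\frac{\mu_3^2\Lambda^j}{2\mu_2^2\,p},\qquad \sigma=\sum_{j=1}^m\sigma_j,\qquad s=\sum_{j=1}^m j\sigma_j .$$

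**Theorem.** *In model (2), let $p\to\infty$, with $n$ and $m$ depending on $p$.*

*(i) If $\Lambda\to\infty$, then $\gamma_m^2=s/(1+s)+o(1)$.*

*(ii) Let $\Lambda\to\Lambda_0\in(1,\infty)$, and put $V=(\Lambda_0+\mu_2)/(\Lambda_0-1)$. If $\Lambda^m=o(p)$, then*

$$\gamma_m^2=\frac{s}{1+Vs}+o(1).\qquad(3)$$

*If instead $\liminf\Lambda^m/p>0$, then $\liminf\gamma_m^2>1/V$.*

*(iii) If $\Lambda\le1$ and $m\le p^{1/12}$, then $\gamma_m\to0$.*

For fixed $m$ and $n\sim\rho\,p^{1+1/m}$, part (i) gives

$$\inf_T\sup_LE_L|T-L|^2\longrightarrow\Big(1+\frac m2\,\mu_3^2\,\mu_2^{2m-2}\rho^m\Big)^{-1}.$$

In particular, a single sample average needs $n$ of order $p^2$, whatever function is averaged.

In part (ii), $1/V$ is the known limiting squared cosine of the first principal component (Paul (2007), Benaych-Georges, Nadakuditi (2012)). Write

$$m=\frac{\log p-\log\log p}{\log\Lambda}+x .$$

If $x\to-\infty$, then $\gamma_m\to0$. If $x\to x_0$, then (3) holds with

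$$s\longrightarrow\frac{\mu_3^2\,\Lambda_0^{x_0+1}}{2\mu_2^2(\Lambda_0-1)\log\Lambda_0}.$$

If $x\to\infty$ while $m-\log p/\log\Lambda\to-\infty$, then $\gamma_m^2\to1/V$. So there is a plateau of length $\log\log p/\log\Lambda$ on which the best statistic has the limiting accuracy of the principal component.

**Example 1.** Take two components with weights $a,1-a$ at Mahalanobis distance $\tau$, so that $\mu_2=a(1-a)\tau^2$. Let $p/n\to0.1$. The three cases tabulated by Yenyukov give the following limits.

| $a$ | $\tau$ | $\Lambda_0$ | $\gamma_m$ for fixed $m$ | critical order divided by $\log p$ | $\gamma_m$ on the plateau |
|---|---|---|---|---|---|
| 0.2 | 2.5 | 10 | 0 | 0.43 | 0.90 |
| 0.2 | 2 | 4.096 | 0 | 0.71 | 0.81 |
| 0.05 | 4 | 5.776 | 0 | 0.57 | 0.85 |

## 3. Expansion in Hermite polynomials.

The letter $C$ denotes constants that may depend on the distribution of $b$ and on other fixed parameters, but not on $n,p,m,T$.

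Let $z=(z_1,\dots,z_n)$ with $z_i\in R^p$. For a formal series $F=\sum F_\alpha z^\alpha$ with scalar or vector coefficients, put

$$\|F\|^2=\sum_\alpha\alpha!\,|F_\alpha|^2 ,$$

and denote the corresponding inner product by $(\cdot,\cdot)$. For a polynomial $F$, obtain $F^*$ by replacing each monomial $z^\alpha$ by the product of monic Hermite polynomials $He_\alpha$. With $G=(G_1,\dots,G_n)$ we have $E|F^*(G)|^2=\|F\|^2$. See Janson (1997) for this calculus and for Wick's formula.

If $E|T(G)|^2<\infty$, the function $\hat T(z)=ET(z+G)$ satisfies $\|\hat T\|^2=E|T(G)|^2$. For fixed $\theta=(\theta_1,\dots,\theta_n)$,

$$E\,T(\theta+G)'F^*(G)=(\hat T,\,Fe^{\theta\cdot z}),\qquad \theta\cdot z=\sum_i\theta_i'z_i .\qquad(4)$$

For a monomial $z^\alpha$, both sides give $\partial^\alpha\hat T(\theta)$. From now on $\theta_i=b_iL$, so that the sample is $\theta+G$.

Let $\Pi$ delete all monomials that involve more than $m$ of the vectors $z_i$.

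**Lemma 1.** *If $T$ has order $m$, then $\Pi\hat T=\hat T$ and*

$$\|\hat T\|^2\le (n+1)^me^{m\mu_2/2}\,E|T|^2 .$$

**Proof.** The first claim holds kernel by kernel. By Jensen's inequality, the density of one observation relative to $N(0,\mathbf I_p)$ is

$$E_b\exp(bL'x-b^2/2)\ge e^{-\mu_2/2}.$$

For almost every $L$ we have the orthogonal decomposition $T=\sum_{|S|\le m}T_S$ of Hoeffding (1948) under $E_L$. The density bound gives $E|T_S(G)|^2\le e^{m\mu_2/2}E_L|T_S|^2$. There are at most $(n+1)^m$ sets $S$. Apply the Cauchy–Schwarz inequality and average over $L$. ∎

We shall project $T$ on the random vectors $F_r^*(G)$, where

$$F_0=L,\qquad F_1=\frac1p\sum_ib_iz_i,\qquad F_{r+2}=\frac{\mu_2}{p}\sum_iz_iz_i'\,F_r .$$

**Lemma 2.** *If $\Lambda\to\Lambda_0\in(0,\infty)$, then for fixed $j\ge1$*

$$E\|F_{2j}\|^2\to\Lambda_0^j,\qquad E\|F_{2j-1}\|^2\to\Lambda_0^j/\mu_2 .$$

**Proof.** Regard $z_{ik}$ as an edge between observation $i$ and coordinate $k$. Coordinate $k_0$ of $F_r$ is $\mu_2^{\lfloor r/2\rfloor}p^{-\lceil r/2\rceil}$ times a sum over walks of length $r$ from $k_0$. A walk contributes the product of its edges, multiplied by $L_k$ or $b_i$ at its end point.

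There are $n^{\lceil r/2\rceil}p^{\lfloor r/2\rfloor+1}$ walks in all, and a fraction $O(1/p)$ of them repeat a vertex. Two walks from $k_0$ give orthogonal terms unless they have the same edges with the same multiplicities. Every walk has $O(1)$ such partners, and a walk without repeated vertices has only itself. It remains to use $EL_k^2=1/p$ and $Eb_i^2=\mu_2$. ∎

## 4. The terms that carry the information.

For $1\le a\le j\le m$, put $w_j=\mu_3\mu_2^{j-1}/(2p^{j+1})$ and

$$\ell_{j,a}=w_j\sum_{i_1,\dots,i_j\ \mathrm{distinct}}z_{i_1}(z_{i_1}'z_{i_2})\cdots(z_{i_{j-1}}'z_{i_j})\,(z_{i_j}'z_{i_a}).\qquad(5)$$

The graph of a term is a path that closes on its $a$-th vertex. We call it a *lasso* of shape $(j,a)$, and we call $i_a$ its *junction*. Let $\ell_r$ be the sum of the $\ell_{j,a}$ with $\lfloor r/2\rfloor<a\le j\le m$.

The next lemma replaces $F_r^*(G)$, which depends on the signal, by a function of the noise alone.

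**Lemma 3.** *Suppose $\sigma=O(1)$ and $m\le p^{1/12}$. For each fixed $r\ge0$,*

$$\|\ell_0\|^2\le(1+o(1))s,\qquad \|\ell_0-\ell_r\|^2\le(1+o(1))\,r\sigma .\qquad(6)$$

*Uniformly over statistics of order $m$ with $E|T|^2=1$,*

$$E\,T'F_r^*(G)=E\,T'\ell_r^*(G)+o(1).\qquad(7)$$

**Proof.** Since $\sigma_1=O(1)$, we have $n=O(p^2)$. Put $D=\lceil m\log^2p\rceil$, so that $D\le p^{1/11}$ for large $p$. Consider the formal series

$$M=Ee^{\theta\cdot z},\qquad N_r=E\,F_re^{\theta\cdot z},\qquad u_r=N_r/M .$$

Let $v_r$ be the part of $\Pi u_r$ of degree at most $2D$. We show that $v_r$ is close to $\ell_r$, and then that (7) holds with $v_r$ in place of $\ell_r$.

*Step 1: diagrams.* Write

$$K(x)=\log Ee^{bx}=\sum_{d\ge2}\kappa_dx^d/d! .$$

Here $\kappa_2=\mu_2$, $\kappa_3=\mu_3$ and $|\kappa_d|\le d!\,C^d$. Let $Y\sim N(0,\mathbf I_p/p)$. Wick's formula expands the formal series

$$E\,Y\exp\sum_iK(Y'z_i)\qquad(8)$$

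as a sum over *diagrams*. A diagram is a multigraph, with loops allowed, that has one root of degree one. Its other vertices have degrees at least two and carry labels from $\{1,\dots,n\}$, possibly repeated.

The value of a diagram with $\nu$ edges is a positive combinatorial factor times $p^{-\nu}$ and the following factors:

- $\kappa_d$ for each labelled vertex of degree $d$;
- $z_i$ for the edge joining the root to a vertex with label $i$;
- $z_i'z_l$ for each other edge, with end labels $i,l$.

Multiply the covariance matrix of $Y$ by an indeterminate $\zeta$. Each value is then multiplied by $\zeta^\nu$. Splitting diagrams into components writes (8) as $\Phi_0e^{\Psi}$. Here $\Phi_0$ is the sum of connected diagrams, and $\Psi$ is the corresponding sum without a root. Let $\Phi_r$ be the part of $\Phi_0$ in which the path from the root begins with at least $\lfloor r/2\rfloor$ vertices of degree two. Thus

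$$\Phi_r=\Big(\frac{\zeta\mu_2}{p}\sum_iz_iz_i'\Big)^{\lfloor r/2\rfloor}\Phi_0 .$$

The expectation of a homogeneous polynomial of degree $2\nu$ in $L$ is $c(\nu)$ times its expectation in $Y$, where

$$c(\nu)=\frac1{E|Y|^{2\nu}}=\frac{\Gamma(p/2)(p/2)^\nu}{\Gamma(p/2+\nu)} .$$

Define a linear functional by $\langle\zeta^\nu\rangle=c(\nu)$. Then

$$M=\langle e^\Psi\rangle,\qquad N_r=\langle\zeta^{-\lceil r/2\rceil}\Phi_re^\Psi\rangle .$$

The formulas for $M$ and $N_0$ are immediate. For $N_1$, averaging over the $b_i$ gives $p^{-1}\sum_iz_iE\,K'(L'z_i)\exp\sum_lK(L'z_l)$. By integration by parts, its Gaussian counterpart is $\zeta^{-1}\Phi_0e^\Psi$. The recursion for $F_r$ gives the other cases.

Now use the formal identity

$$\frac{\langle\Phi e^\Psi\rangle}{\langle e^\Psi\rangle}=\sum_{h\ge0}\frac1{h!}\,\mathrm{cum}(\Phi,\Psi,\dots,\Psi),$$

with $h$ copies of $\Psi$, where joint cumulants are taken with respect to $\langle\cdot\rangle$. It shows that $u_r$ is the sum over diagrams whose root component occurs in $\Phi_r$, with each value multiplied by

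$$\omega=\mathrm{cum}\big(\zeta^{\nu_0-\lceil r/2\rceil},\zeta^{\nu_1},\dots,\zeta^{\nu_h}\big).$$

Here $\nu_0$ counts the edges of the root component, and $\nu_1,\dots,\nu_h$ count those of the other components.

*Step 2: the multipliers.* Let the diagram have $\nu\le D$ edges. Stirling's formula for $\Gamma'/\Gamma$ gives $\log c(x)=O((|x|+|x|^2)/p)$ for complex $|x|\le\sqrt p$. Hence $0<\omega\le1$ and $\omega=1+O(D^2/p)$ when $h=0$.

When $h\ge1$, we may subtract $1$ from each argument of the cumulant. A mixed moment of $k\le h+1\le D$ of the new arguments is a $k$-fold finite difference of $c$, with steps of total length at most $D$. By Cauchy's estimate, its absolute value is at most

$$C\,k!\,(2D/\sqrt p)^k\le(CD^2/\sqrt p)^k .$$

In the formula for a cumulant in terms of moments, the absolute values of the coefficients sum to at most $(h+1)^{h+1}$. Therefore

$$|\omega|\le(CD^3/\sqrt p)^{h+1}\le CD^6/p\qquad(h\ge1).$$

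In particular, $|\omega|\le1$ in all cases for large $p$.

*Step 3: the size of the diagrams.* A diagram with $\nu$ edges and $j$ distinct labels has *excess* $q=\nu-j$. Its monomials involve exactly $j$ vectors and have degree $2\nu-1\ge2j$. Thus $q\ge1$, and diagrams with different pairs $(j,q)$ are orthogonal.

Let $A_{j,q}$ be the sum of the values of all diagrams with these parameters, with $|\kappa_d|$ in place of $\kappa_d$. Each summand has nonnegative monomial coefficients. So if the summands are multiplied by numbers of modulus at most $\varepsilon$, the sum has norm at most $\varepsilon\|A_{j,q}\|$.

Write

$$\exp\sum_{d\ge2}|\kappa_d|x^d/d!=1+\sum_{d\ge2}\beta_dx^d,$$

where $\beta_2=\mu_2/2$ and $0\le\beta_d\le C^d$. Take an independent copy $\tilde Y$ of $Y$. From (8) and $((Y'z_i)^d,(\tilde Y'z_i)^d)=d!\,(Y'\tilde Y)^d$ we obtain

$$\|A_{j,q}\|^2=\binom nj\,E(Y'\tilde Y)^{2\nu}\sum_{\substack{d_1+\dots+d_j=2\nu-1\\ d_l\ge2}}\ \prod_{l=1}^j d_l!\,\beta_{d_l}^2 .$$

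Let $\nu\le D$. The sum has at most $j^{2q-1}$ terms, and $d!\,\beta_d^2\le(\mu_2^2/2)(CD)^{d-2}$ for $2\le d\le2D$. Also

$$E(Y'\tilde Y)^{2\nu}=\frac{(2\nu-1)!!}{p^\nu c(\nu)},\qquad(2\nu-1)!!\le2^jj!\,(2D)^q .$$

Together these give

$$\|A_{j,q}\|^2\le\Lambda^j(CD^5/p)^q .\qquad(9)$$

No factor $C^j$ occurs in (9). This matters because $j$ can be of order $\log p$.

*Step 4: excess one.* A diagram of excess one has distinct labels. One labelled vertex has degree three and the others have degree two. If it is connected, it is a lasso. The factorials in $K$ cancel the arrangements of the edges at each vertex, and reflection of the cycle leaves a factor $1/2$. So the values of the lassos of shape $(j,a)$ sum to (5).

Steps 2 and 3 now give

$$\|v_r-\ell_r\|^2\le\sum_{j\le m}\Lambda^j\Big[\Big(\frac{CD^6}p\Big)^2\frac{CD^5}p+\sum_{q\ge2}\Big(\frac{CD^5}p\Big)^q\Big]\le\frac{C\sigma D^{10}}p\to0 .\qquad(10)$$

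To prove (6), fix $j$ and let $\ell=\sum_{a\in J}\ell_{j,a}$ for a set $J$. The coefficients of $\ell$ lie between zero and those of $A_{j,1}$. Since $\mu_3>0$, the series $A_{j,1}$ is the part of (8) of degree $2j+1$ that involves $j$ vectors. Therefore

$$\|\ell\|^2\le(\ell,A_{j,1})=E\,Y'\ell(b_1Y,\dots,b_nY)\le\frac{|J|\,w_jn^j\mu_3\mu_2^{j-1}}{c(j+1)}=\frac{|J|\,\sigma_j}{c(j+1)} .$$

Summation over $j$ proves (6).

*Step 5: arbitrary kernels.* By (4) and Lemma 1,

$$E\,T'F_r^*(G)-E\,T'v_r^*(G)=(\hat T,\Delta),\qquad \Delta=\Pi(N_r-v_rM)=\Pi\big((u_r-v_r)M\big).$$

Each monomial of $u_r-v_r$ involves more than $m$ vectors or has degree above $2D$. Hence $\Delta$ is the part of degree above $2D$ of

$$\Pi\,E\big[(F_r-v_r)\,\Pi e^{\theta\cdot z}\big].$$

For homogeneous polynomials $P,Q$ of degrees $d,k$, with $Q$ scalar,

$$\|PQ\|^2\le\binom{d+k}d\|P\|^2\|Q\|^2 .$$

Indeed, $\|P\|^2/d!$ is the squared Euclidean norm of the symmetric coefficient tensor of $P$, and symmetrization does not increase that norm. Put $[P]=\sum_d4^d\|P_d\|$, where $P_d$ is the homogeneous part of degree $d$. It follows that

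$$\|\Delta\|\le4^{-D}\sup_{L,b}\,[F_r-v_r]\,[\Pi e^{\theta\cdot z}].$$

We have $[F_r]\le p^C$, and $[v_r]\le p^{Cm}$ by (9). The part of $\Pi e^{\theta\cdot z}$ of degree $k$ has squared norm at most $n^m(mB^2)^k/k!$. Thus

$$[\Pi e^{\theta\cdot z}]\le\sqrt2\,n^{m/2}e^{16mB^2}\le p^{Cm}.$$

Lemma 1 gives $\|\hat T\|\le p^{Cm}$. Consequently $|(\hat T,\Delta)|\le4^{-D}p^{Cm}\to0$. Together with (10), this proves (7). ∎

## 5. The bound for all statistics of order m.

We prove the upper bounds on $\gamma_m$ in the Theorem. Passing to subsequences, assume $s\to s_0\in[0,\infty]$. In part (i) with $s_0=\infty$ there is nothing to prove.

In all the remaining cases Lemma 3 applies. In (i) we have $\sigma\le s=O(1)$, and under the hypothesis of (3) we have $\sigma\to0$. Both imply $m=O(\log p)$. In (iii) we have $\sigma\le s\le Cm^2/p\to0$.

Let $E|T|^2=1$ and $\gamma=ET'L$. Since $F_0^*(G)=L$, formula (7) gives

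$$E\,T'\ell_0^*(G)=\gamma+o(1).$$

If $s_0=0$, then $|\gamma|\le\|\ell_0\|+o(1)\to0$. This includes part (iii).

Now let $s_0>0$. The vectors $F_r^*(G)$ are mutually orthogonal, since their Hermite degrees differ. Each is linear in $L$ or in $(b_1,\dots,b_n)$, so it has conditional mean zero given $G$. Each is therefore orthogonal to $\ell_0^*(G)$. For fixed $R$, Bessel's inequality gives

$$1\ge\frac{(E\,T'\ell_0^*(G))^2}{\|\ell_0\|^2}+\sum_{r=0}^R\frac{(E\,T'F_r^*(G))^2}{E\|F_r\|^2}.\qquad(11)$$

Taking $R=0$ yields $\limsup\gamma_m^2\le(1/s_0+1)^{-1}$. This is the bound in (i).

Under the hypothesis of (3), $\sigma\to0$. So (6) and (7) give $E\,T'F_r^*(G)=\gamma+o(1)$ for every fixed $r$. Insert this and Lemma 2 in (11). Let $p\to\infty$ and then $R\to\infty$. Since

$$1+\sum_{j\ge1}(1+\mu_2)\Lambda_0^{-j}=V,$$

we obtain $\limsup\gamma_m^2\le(1/s_0+V)^{-1}$. This is the upper bound in (3).

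## 6. A statistic attaining the bound.

Expand (5) in coordinates and keep only the terms with distinct coordinate indices. Such a term is given by a sequence

$$g=(k_0,i_1,k_1,\dots,i_j,k_j)$$

of distinct observations $i_l$ and distinct coordinates $k_l$. Its $2j+1$ edges join consecutive entries and join $k_j$ to $i_a$. For $a=j$ the last two edges are parallel. We again call this graph a lasso, with root $k_0$.

Let $z^g$ be the product of the $z_{ik}$ over these edges. Define $T_{j,a}$ by

$$(T_{j,a})_k=w_j\sum_{g:\ k_0=k}(z^g)^*(X_1,\dots,X_n).$$

It has order $j$ and is a polynomial of degree $2j+1$.

**Lemma 4.** *Suppose $\liminf\Lambda>1$ and $m\le\lceil\log^2p\rceil$. Put*

$$V_\Lambda=\frac{\Lambda+\mu_2}{\Lambda-1},\qquad \varepsilon(a)=C\sum_{v\ge a}v^3\Lambda^{-v},$$

*with $C$ large enough. Uniformly over the shapes, $E\,L'T_{j,a}=(1+o(1))\sigma_j$ and*

$$E\,T_{j,a}'T_{\tilde j,\tilde a}\le\sigma_j1_{\{(j,a)=(\tilde j,\tilde a)\}}+\sigma_j\sigma_{\tilde j}\big[V_\Lambda+\varepsilon(\tilde a)+\varepsilon(a)+\varepsilon(j-a+1)+o(1)\big].\qquad(12)$$

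*If $\tilde a=1$, then $V_\Lambda+\varepsilon(\tilde a)$ may be replaced by $1+\mu_2/\Lambda$.*

**Proof.** Given $\theta$, the mean of $(z^g)^*(\theta+G)$ is $\theta^g$. Moreover

$$E\,L_{k_0}\theta^g=\mu_3\mu_2^{j-1}c(j+1)p^{-j-1}.$$

There are $(1+o(1))n^jp^{j+1}$ sequences $g$. This proves the first claim.

For (12), take two sequences $g,\tilde g$ with the same root. By Wick's formula, the conditional mean of the product of their terms is a sum over partial matchings of edges of $g$ with equal edges of $\tilde g$. Every unmatched edge $(i,k)$ contributes $b_iL_k$.

A *pattern* specifies the matching and all coincidences between vertices of $g$ and $\tilde g$. Let $H$ be the graph formed by the common vertices and the matched edges. Suppose it has $v$ observation vertices, $v'$ coordinate vertices and $h$ edges. Since $H$ is a subgraph of a lasso,

$$\chi=v+v'-h$$

is the number of its tree components, isolated vertices included. There is at most one other component, and that component contains the cycle.

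A pattern has at most $n^{j+\tilde j-v}p^{j+\tilde j+2-v'}$ labellings. The unmatched edges give a monomial in $L$ of degree $2(j+\tilde j+1-h)$, in which each exponent is $0$, $2$ or $4$. Its expectation is at most $p^{-(j+\tilde j+1-h)}$, times a factor $3$ for each exponent $4$.

Call a common vertex *exceptional* if it is a junction of either lasso or has degree at most one in $H$. There are at most $2\chi+3$ such vertices, and exponents $4$ occur only among them. An observation vertex that is not common contributes $\mu_2$, or $\mu_3$ if it is a junction. A common observation vertex that is not exceptional contributes $1$ in place of $\mu_2^2$. Since $\sigma_j=w_jn^j\mu_3\mu_2^{j-1}$, the total contribution of a pattern has absolute value at most

$$\sigma_j\sigma_{\tilde j}\,\Lambda^{-v}p^{1-\chi}C^{\chi+1}.\qquad(13)$$

*Patterns with $\chi\ge2$.* The graph $H$ is a union of at most $\chi+1$ trails, some of which may be single vertices. A trail and its copy in $\tilde g$ are determined by two starting points, a length and a bounded number of choices of direction. So there are at most $(Cm^3)^{\chi+1}$ patterns. By (13), their total over $\chi\ge2$ is $\sigma_j\sigma_{\tilde j}\,O(m^9/p)$.

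*Patterns with $\chi=0$.* The root component contains the cycle, so it is the whole of both lassos and the shapes agree. There are two patterns, related by reflection of the cycle. They contribute at most $2w_j^2n^jp^{j+1}=\sigma_j$.

*Patterns with $\chi=1$.* The root component is now a tree. First suppose that it is all of $H$ and contains neither junction. Then it is the initial path of length $h$ in both lassos, and there is at most one pattern for each $h$. The only exceptional vertices are the ends of this path. The count above gives at most $\sigma_j\sigma_{\tilde j}\Lambda^{-v}$ for $h=2v$, and at most $\sigma_j\sigma_{\tilde j}\mu_2\Lambda^{-v}$ for $h=2v-1$. These bounds sum to at most $\sigma_j\sigma_{\tilde j}V_\Lambda$.

In every other pattern, the root component contains a junction or $H$ contains the cycle. Hence $v\ge a$, or $v\ge\tilde a$, or $v\ge j-a+1$. For given $v$ there are at most $Cv^3$ such patterns, by the following count, in which all lengths are at most $h\le2v+1$.

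- If there is no cyclic component, two lengths determine the root component in $g$. It has a bounded number of rooted copies in $\tilde g$.
- Otherwise, one length determines the root component and one determines the tail of the cyclic component. The two cycles can be identified in at most $2v$ ways.

By (13), these patterns give the three $\varepsilon$ terms in (12).

Finally let $\tilde a=1$. The patterns with $\chi=1$ not covered by $\varepsilon(a)+\varepsilon(j-a+1)$ are initial paths of $g$ that avoid its junction. For $h=0$ and $h=1$ they contribute at most $\sigma_j\sigma_{\tilde j}$ and $\sigma_j\sigma_{\tilde j}\mu_2/\Lambda$. For $h\ge2$, exactly one unmatched edge meets the junction of $\tilde g$. The contribution is then zero, because $Eb=0$. ∎

**Completion of the proof of the Theorem.** Since $\gamma_m$ increases with $m$, we may replace $m$ by $\min(m,\lceil\log^2p\rceil)$. Along indices where this changes $m$, both $s$ and $\Lambda^m/p$ still tend to infinity. We may also assume $s\to s_0>0$, which forces $m\Lambda\to\infty$.

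Put

$$T^\circ=\frac1s\sum_{1\le a\le j\le m}T_{j,a}.$$

We have $\sum_a\varepsilon(a)\le C/\Lambda$ and $\sigma\le C\sigma_m\le Cs/m$. So the $\varepsilon$ terms contribute $O(1/(m\Lambda))$ to $E|T^\circ|^2$, and Lemma 4 gives

$$E\,L'T^\circ\to1,\qquad E|T^\circ|^2\le1/s+V_\Lambda+o(1).$$

Together with Section 5, this proves (i) and (3).

It remains to treat $\Lambda\to\Lambda_0\in(1,\infty)$ with $\liminf\Lambda^m/p>0$. Then $\sigma_m$ is bounded away from zero, $m\to\infty$ and $s\to\infty$. For $T^1=T_{m,1}/\sigma_m$, Lemma 4 gives

$$E\,L'T^1\to1,\qquad E|T^1|^2\le C,\qquad E\,(T^\circ)'T^1\le1+\mu_2/\Lambda_0+o(1).$$

For $0<\delta<1$, the statistic $T=(1-\delta)T^\circ+\delta T^1$ therefore satisfies $EL'T\to1$ and

$$\limsup E|T|^2\le(1-\delta)^2V+2\delta(1-\delta)(1+\mu_2/\Lambda_0)+C\delta^2 .$$

Since $1+\mu_2/\Lambda_0<V$, the right side is less than $V$ for small fixed $\delta$. Hence $\liminf\gamma_m^2>1/V$. ∎

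**Remark.** The Theorem also holds with statistics of order $m$ replaced by all polynomials in the data of degree at most $2m+1$. The statistics just constructed belong to that class. In Step 5 of Lemma 3, every monomial of $(u_r-v_r)M$ has degree at least $2m+3$. So this series is orthogonal to $\hat T$, and the rest of the proof is unchanged.

## 7. Some consequences for the ordinary cosine.

Yenyukov's statement concerns $\cos(T,L)=T'L/|T|$ rather than its mean-square version. We treat this quantity for (1) and for $T^\circ$.

**Lemma 5.** *In model (2), let $p/n\to\eta\in(0,\infty)$ and let $L$ be uniform on the sphere. For any sequence of nonrandom positive definite matrices $\mathbf H$,*

$$\cos(\hat U(\mathbf H),L)=O_P(p^{-1/2}).$$

**Proof.** Normalize $\operatorname{tr}\mathbf H=1$. Given $L$, the variable $L'\hat U$ has mean $\mu_3L'\mathbf HL$ and variance at most $C/n$. Since $EL'\mathbf HL=1/p$, we get $L'\hat U=O_P(p^{-1/2})$.

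Now condition on $\theta$. The mean of the matrix $\partial\hat U/\partial G_i$ has trace

$$\frac{p+2}{n}\,E(X_i'\mathbf HX_i\mid\theta)\ge\frac pn .$$

Its squared Euclidean norm is thus at least $p/n^2$. The Hermite components of degree one then give $E(|\hat U|^2\mid\theta)\ge p/n$.

By Carbery, Wright (2001), a nonzero polynomial $Q$ of degree at most $d$ in normal variables satisfies $P(|Q|\le\delta E|Q|)\le Cd\,\delta^{1/d}$, with $C$ absolute. Apply this conditionally to $Q=|\hat U|^2$ with $d=6$. It gives $1/|\hat U|=O_P(1)$. ∎

For $\mathbf H=\mathbf I$, rotation invariance gives the same conclusion for every $L$.

**Lemma 6.** *Under the hypotheses of (i) or (3), suppose $\gamma_m\to\gamma_\infty>0$. Then*

$$\liminf E\cos(T^\circ,L)\ge\gamma_\infty .$$

**Proof.** Put $T=T^\circ/(E|T^\circ|^2)^{1/2}$. We first show that $L'T\to\gamma_\infty$ in mean square. This is immediate if $\gamma_\infty=1$.

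Otherwise (11) is asymptotically an equality for $T$, with $R=0$ in case (i) and as $R\to\infty$ in case (3). So $T-\gamma_\infty L$ is approximated in mean square by a combination, with bounded coefficients, of $\ell_0^*(G)/\|\ell_0\|$ and the $F_r^*(G)$ with $1\le r\le R$.

The component of each of these vectors along $L$ has second moment $O(1/p)$. For the first, this follows from its independence of $L$. For the others, rotate $L$ to the first coordinate vector and repeat the count of Lemma 2 with $k_0=1$. This proves the convergence of $L'T$.

For $0<\delta<\gamma_\infty$, the event $A=\{L'T\ge\gamma_\infty-\delta\}$ now has probability tending to one. Since $E|T|\le1$, the Cauchy–Schwarz inequality gives $E(1_A/|T|)\ge P(A)^2$. Hence

$$E\cos(T,L)\ge(\gamma_\infty-\delta)P(A)^2-P(A^c).$$

Let $p\to\infty$ and then $\delta\to0$. ∎

The bounds of Section 5 concern mean-square estimation of the oriented direction. They do not cover general nonlinear functions of statistics of order $m$, such as eigenvectors. In part (ii) with $\liminf\Lambda^m/p>0$, we have proved a strict gain over the principal component but have not determined its size.
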